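# Estimation of partially known Gaussian graphical models at the denoising threshold of any structural prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to recover a partially known Gaussian graphical model under an arbitrary prior on its graph. Sevilla, Marques and Segarra showed that a thresholded average of approximate posterior samples is consistent when the dimension is fixed and the numbers of observations and of samples both diverge. After changing their approximate posterior, we obtain a finite-sample guarantee that holds in high dimension and needs only one sample. If a graph drawn from the prior can be recovered from additive Gaussian noise of level $\sigma$, then about $\Lambda^2/(\kappa\sigma)^2$ observations suffice, subject to explicit side conditions. Here $\kappa$ is the smallest edge strength and $\Lambda$ bounds the largest eigenvalue of the normalized precision matrix. We also prove a converse for every prior. For weak interactions the two bounds agree, including the leading constant.

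## 1 INTRODUCTION

A Gaussian graphical model (GGM) describes a vector $x\sim\mathcal N(0,\Theta_0^{-1})$ in $\mathbb R^n$ through the graph whose adjacency matrix $A_0$ is the off-diagonal support of $\Theta_0$. Two nodes are non-adjacent exactly when their variables are independent given the others. The task is to recover $A_0$ from $k$ independent observations.

Sevilla et al. (2024) study this task when part of $A_0$ is known and the graph follows a prior $p$, accessed through its annealed score. They draw $M$ graphs from an approximate posterior, average them, and apply a threshold $\tau_k$. Their Theorem 1 states that, for fixed $n$, this estimator is consistent as $k\to\infty$, $M\to\infty$ and $\tau_k\to1$.

**Related work and limitations.** That theorem gives no rate, and it uses the prior only through $p(A_0)>0$. It therefore cannot say how many observations a good prior saves.

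The standard finite-sample results concern the worst graph in a class. For degree at most $d$ and partial correlations of magnitude at least $\kappa$, order $\kappa^{-2}\log(n-d)$ observations are necessary (Wang et al., 2010), and order $d\kappa^{-2}\log n$ suffice (Misra et al., 2020). Bayesian selection results (Niu et al., 2019; Lee and Cao, 2020; Mohammadi et al., 2023) give sufficient conditions for consistency, but not the sample size that a given prior requires.

Prior-dependent limits are better understood in other observation models. Jalal et al. (2021) prove that posterior sampling is nearly optimal for approximate compressed sensing under any prior. For a graph hidden among *independent* edge observations, sharp thresholds are known for exact recovery of particular structures (Bagaria et al., 2020) and for almost exact recovery of broad families (Mossel et al., 2023; Hou and Liu, 2026). In a GGM the edge statistics are dependent and non-Gaussian, and the edge weights are unknown. We know of no earlier GGM result with matching bounds for every prior.

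**Addressing these limitations.** We compare GGM estimation, in both directions, with the problem on which annealed scores are trained: recovering $A_0$ from a copy corrupted by Gaussian noise. The comparison requires no symmetry, independence or closed form for the prior. We keep the sample-and-threshold estimator of Sevilla et al. and replace its likelihood term. Section 3.1 shows that some change is necessary.

**Contributions.**

1) We prove a finite-sample recovery theorem for any prior and any $M\ge1$. It allows $k\ll n$, unbounded condition numbers and a misspecified prior (Theorem 1).

2) We prove a lower bound for every prior and every estimator (Theorem 2). For weak interactions it matches the upper bound up to a factor $1+o(1)$ in $k$ (Corollary 2).

3) We express the resulting sample size, up to constants, through a local entropy of the prior (Proposition 1).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_K^2=v^\top Kv$. Absolute values, indicators and the subtraction of a scalar act entrywise on vectors. The letter $z$ denotes a standard Gaussian vector, and $C$ a sufficiently large universal constant.

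## 2 PROBLEM FORMULATION

Let $\mathcal O$ and $\mathcal U$ be the sets of pairs $i<j$ whose status is observed and unknown, respectively. Fix $1\le d\le n-1$. Let $\mathcal G$ be the set of graphs of maximum degree at most $d$ that agree with $A_0$ on $\mathcal O$. The choice $d=n-1$ imposes no degree restriction.

We identify $A\in\mathcal G$ with its vector $a\in\{0,1\}^{\mathcal U}$ of unknown entries. The set of pairs where $a$ and $b$ differ is $a\triangle b$, so that $|a\triangle b|=\|a-b\|^2$. The prior $p$, already conditioned on the observed entries, is any distribution on $\mathcal G$.

For $\Theta\succ0$, put $\bar\Theta_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. Given $\kappa\in(0,1)$ and $\Lambda\ge1$, let $\mathcal M(a)$ be the set of $\Theta\succ0$ with graph $A$ such that

$$
|\bar\Theta_{ij}|\ge\kappa\ \text{ for all } ij\in\mathcal U \text{ with } a_{ij}=1,\qquad \lambda_{\max}(\bar\Theta)\le\Lambda .
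$$

We assume that $\mathcal M(a)$ is nonempty whenever $p(a)>0$. The signs of the weights and the smallest eigenvalue are unrestricted. One always has $\lambda_{\max}(\bar\Theta)\le1+d\max_{i\ne j}|\bar\Theta_{ij}|$. For bipartite graphs, such as grids, one may take $\Lambda=2$, because the spectrum of $\bar\Theta$ is symmetric about 1.

The observations are the columns of $X\in\mathbb R^{n\times k}$, and $S=XX^\top/k$.

**Problem 1.** *Given $X$, the observed entries and the prior, find an estimator $\hat A$ that minimizes*

$$
\mathcal R(\hat A)=\sum_a p(a)\sup_{\Theta\in\mathcal M(a)}\mathbb P_\Theta[\hat A\ne A].
$$

We denote the infimum over estimators by $\mathcal R^*$.

Our benchmark is denoising. For a distribution $q$ on $\mathcal G$, let $q_\sigma(y)$ be the density of $a+\sigma z$ when $a\sim q$. The corresponding posterior is

$$
q_\sigma(b\mid y)\propto q(b)\exp\left(-\frac{\|y-b\|^2}{2\sigma^2}\right).
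$$

The smallest probability of error in recovering $a_0\sim p$ from $a_0+\sigma z$ is

$$
D_p(\sigma)=1-\mathbb E\max_b\,p_\sigma(b\mid a_0+\sigma z).
$$

This function depends on the prior alone. It is nondecreasing in $\sigma$, since an observer can always add noise.

## 3 DENOISING FOR SUPPORT ESTIMATION

Section 3.1 defines the estimator and bounds its risk by $D_p$. Section 3.2 proves the converse. Section 3.3 estimates $D_p$ for a general prior, and Section 3.4 discusses the implementation.

### 3.1 Proposed estimator

Sevilla et al. weight a graph by the likelihood of the maximum likelihood estimate masked by that graph. This posterior need not concentrate. Take $n=2$, $\Theta_0=I$ and a uniform prior on the single edge. Masking cannot increase the likelihood, so each sample contains the false edge with probability at least $1/2$. The error probability is then at least $2^{-M}$, for all $k\ge2$ and $\tau_k\le1$.

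We instead convert the data into a noisy adjacency vector. Let $\hat\Theta$ have columns

$$
\hat\theta_i=\operatorname*{argmin}_{\|v\|_0\le d+1}\ v^\top Sv-2v_i, \tag{1}
$$

with ties broken by a fixed ordering of the supports. The minimum exists almost surely when $k>d$. For $\epsilon\in(0,1/2]$, set

$$
T=\hat\Theta+\hat\Theta^\top-\hat\Theta^\top S\hat\Theta,\qquad
y_{ij}=\frac{1+2\epsilon}{\kappa}\,\frac{|T_{ij}|}{\sqrt{T_{ii}T_{jj}}}-\epsilon\quad(ij\in\mathcal U). \tag{2}
$$

Here $T_{ii}\ge1/S_{ii}>0$, since $-T_{ii}$ is the minimum in (1). The loss in (1) is that of Liu and Luo (2015), and cardinality constraints were used for GGMs by Misra et al. (2020). The correction $T$ is the debiasing step of Janková and van de Geer (2015).

Let $q$ be a working prior on $\mathcal G$, for example one learned from a dataset of graphs. Given a noise level $\sigma$, define

$$
\hat p(b\mid X)=q_\sigma(b\mid y),\qquad
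\hat a=\mathbb I\Big\{\frac1M\sum_{m=1}^M a^{(m)}\ge\tau\Big\}, \tag{3}
$$

where the $a^{(m)}$ are independent draws from $\hat p(\cdot\mid X)$. The value $M=\infty$ stands for the exact mean.

For $\delta\in(0,1)$, we call a graph $a$ *denoisable* if $q(a)>0$ and

$$
\mathbb P\big[q_\sigma(a\mid a+\sigma z)\ge\delta^3\big]\ge\delta. \tag{4}
$$

We aim to show that (3) recovers every denoisable graph. We first state five intermediate results, which are proved in the Supplementary Material (SM).

Let $N\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,K)$ columns, with $K\succ0$. Define $\zeta(N)$ as the least number such that

$$
|u^\top(NN^\top/k-K)v|\le\zeta(N)\,\|u\|_K\|v\|_K
$$

whenever the union of the supports of $u$ and $v$ has at most $6d$ elements.

**Lemma 1.** *If $0<\rho\le1$ and $k\ge C\rho^{-2}d\log n$, then*

$$
\mathbb P[\zeta(N)>\rho]\le e^{-k\rho^2/100},\qquad \mathbb E(\zeta(N)-\rho)_+\le\rho\,e^{-k\rho^2/100}.
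$$

*Proof.* See Section A.1 in the SM. ∎

**Lemma 2.** *For any $\sigma>0$ and $\delta\in(0,1)$, the probability that $a_0\sim p$ is not denoisable is at most $D_p(\sigma)+\mathbb P[q(a_0)<\delta p(a_0)]+3\delta$.*

*Proof.* See Section A.2. ∎

For the next three lemmas, let $\epsilon,\delta\in(0,1/2]$ and assume

$$
k\ge\frac{(1+2\epsilon)^3\Lambda^2}{\kappa^2\sigma^2},\qquad
k\ge\frac{Cd\log(n/\delta)}{\epsilon^2\kappa},\qquad
\frac1{\sigma^2}\ge\frac{C\log(1/\delta)}{\epsilon^2}. \tag{5}
$$

Fix $a$ with $q(a)>0$, and let the data have precision matrix $\Theta\in\mathcal M(a)$. Replacing $X$ by $LX$, with $L$ positive diagonal, replaces $T$ by $L^{-1}TL^{-1}$ and leaves $y$ unchanged. We may therefore assume that $\Theta=\bar\Theta$. Put

$$
W=\Theta S\Theta-\Theta,\qquad \omega=\frac{1+2\epsilon}{\kappa\sigma}(W_{ij})_{ij\in\mathcal U},\qquad t=\frac{\epsilon}{8\sigma},\qquad \ell=3\log\frac1\delta .
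$$

The last condition in (5) gives $6\sqrt\ell\le t\le1/\sigma$. In particular, $t\ge3$ and $\sigma\le1$.

For $w\in\mathbb R^{\mathcal U}$, define

$$
g(w)=\log\sum_b c_b\exp\Big(\frac1\sigma\sum_{ij\in a\triangle b}w_{ij}\Big),\qquad c_b=\frac{q(b)}{q(a)}e^{-|a\triangle b|/(2\sigma^2)} .
$$

Expanding the squares in $q_\sigma$ shows that, for every vector $y$,

$$
-\log q_\sigma(a\mid y)=g(w)\quad\text{with}\quad w_{ij}=(1-2a_{ij})(y_{ij}-a_{ij})/\sigma. \tag{6}
$$

The function $g$ is nonnegative, convex and nondecreasing in each coordinate. The term $b=a$ equals 1, and every other term has $|a\triangle b|\ge1$. Hence

$$
e^{g(w-c)}-1\le e^{-c/\sigma}\big(e^{g(w)}-1\big)\qquad(c\ge0). \tag{7}
$$

**Lemma 3.** *With probability at least $1-\delta$, every $ij\in\mathcal U$ satisfies*

$$
(1-2a_{ij})(y_{ij}-a_{ij})/\sigma\le|\omega_{ij}|-4t .
$$

*Proof.* See Section A.3. ∎

The next lemma is the central step. It replaces the dependent Wishart noise by independent Gaussian noise, with no union bound over graphs.

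**Lemma 4.** $\ \mathbb E\,g(|\omega|-2t)\le\mathbb E\,g(z-t)+\delta t/\sigma$.

*Proof.* See Section A.4. ∎

**Lemma 5.** *If $a$ is denoisable, then $\mathbb E\,g(z-t)\le\delta t/\sigma$.*

*Proof.* See Section A.5. ∎

These results combine into the following guarantee.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$ and assume (5). Let $M\in\{1,2,\dots,\infty\}$ and $\tau\in[\delta,1-\delta]$.*

*(i) For every denoisable $a$ and every $\Theta\in\mathcal M(a)$,*

$$
\mathbb P_\Theta\Big[\hat p(a\mid X)\ge1-e^{-\epsilon/(8\sigma^2)}\Big]\ge1-3\delta
\qquad\text{and}\qquad \mathbb P_\Theta[\hat A\ne A]\le4\delta .
$$

*(ii) For all priors $p$ and $q$ on $\mathcal G$,*

$$
\mathcal R(\hat A)\le D_p(\sigma)+\mathbb P_{a_0\sim p}[q(a_0)<\delta p(a_0)]+7\delta .
$$

*The middle term vanishes when $q=p$.*

*Proof.* Lemmas 4 and 5 give $\mathbb E\,g(|\omega|-2t)\le2\delta t/\sigma$. By Markov's inequality, $g(|\omega|-2t)\le t/\sigma$ with probability at least $1-2\delta$. Intersect this event with that of Lemma 3. On the intersection, (6), the monotonicity of $g$ and (7) yield

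$$
\frac1{\hat p(a\mid X)}-1\le e^{g(|\omega|-4t)}-1\le e^{-2t/\sigma}e^{t/\sigma}=e^{-\epsilon/(8\sigma^2)} .
$$

This proves the first claim.

On the same event, each sample differs from $a$ with conditional probability at most $e^{-t/\sigma}\le e^{-t^2}\le\delta^2$. By Markov's inequality, the fraction of samples that differ from $a$ is below $\delta$ with conditional probability at least $1-\delta$. For $M=\infty$, this fraction is $1-\hat p(a\mid X)<\delta$. When the fraction is below $\delta$, the average exceeds $1-\delta$ on edges and is below $\delta$ on non-edges, so $\hat a=a$. This proves (i).

Part (ii) follows from (i) and Lemma 2. ∎

In fixed dimension, Theorem 1 gives consistency without $M\to\infty$, without $\tau_k\to1$, and without knowledge of the edge strengths.

**Corollary 1.** *Fix $n$, any $\Theta_0\succ0$, and any $q$ with $q(a_0)>0$. Use $d=n-1$, $\epsilon=1/2$, $\kappa=k^{-1/4}$ and $\sigma=3nk^{-1/4}$. For all large $k$, we have $\mathbb P[\hat A\ne A_0]\le4/k$ for every $M\ge1$ and every $\tau\in[1/k,1-1/k]$.*

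*Proof.* Take $\Lambda=n$ and $\delta=1/k$. For large $k$, (5) holds and $\Theta_0\in\mathcal M(a_0)$. Also, $q_\sigma(a_0\mid a_0+\sigma z)\to1$ almost surely as $\sigma\to0$, so $a_0$ is eventually denoisable. Apply Theorem 1(i). ∎

### 3.2 Lower bound for every prior

We now show that the observations are not appreciably more useful than one noisy copy of the graph, even when the edge weights are known.

The proof trades one observation for the other along an interpolation path, a device familiar from Barbier and Macris (2019). It rests on the principle that signals which are pairwise closer are harder to distinguish in Gaussian noise (Slepian, 1962; Aishwarya and Li, 2024). Here we apply that principle to a signal carried by the covariance.

**Theorem 2.** *Let $\kappa d\le1/2$, $\epsilon,\delta\in(0,1/2]$ and $k\ge C\epsilon^{-2}d\log(n/(\epsilon\delta))$. Let $p$ be any prior on $\mathcal G$, draw $A_0\sim p$, and set $\Theta_0=I+\kappa A_0$. Then every estimator satisfies*

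$$
\mathbb P[\hat A\ne A_0]\ge D_p(\sigma)-\delta,\qquad\text{where}\quad \sigma=\frac{1-\kappa d}{\kappa\sqrt{(1+\epsilon)k}} .
$$

*In particular, $\mathcal R^*\ge D_p(\sigma)-\delta$ whenever $\Lambda\ge1+\kappa d$.*

*Proof.* All sums run over the support of $p$. Put $\lambda=1-\kappa d$ and $\Theta_a=I+\kappa A\succeq\lambda I$. For $u>0$, let

$$
s(u)=\frac1{\sigma^2}\Big(1-\frac1{(1+u\lambda)^2}\Big),\qquad\text{so that}\qquad s'(u)=\frac{2(1+\epsilon)k\kappa^2}{\lambda(1+u\lambda)^3}.
$$

Consider the pair of observations

$$
X_u=X+\sqrt u\,G,\qquad y_u=a_0+z/\sqrt{s(u)},
$$

where $G$ and $z$ are standard Gaussian and independent of everything else. Let $w_a(x,y)$ be $p(a)$ times the density of this pair given $a_0=a$. Then

$$
\partial_uw_a=\tfrac12\Delta_xw_a-\frac{s'}{2s^2}\Delta_yw_a. \tag{8}
$$

The best probability of recovering $a_0$ from the pair is $P(u)=\int\max_aw_a$. To smooth the maximum, set $\beta=2/\delta$, $\Phi(w)=(\sum_aw_a^\beta)^{1/\beta}$ and $\Psi(u)=\int\Phi(w)$. We have

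$$
\|w\|_\infty\le\Phi(w)\le\|w\|_\infty^{1-1/\beta}\|w\|_1^{1/\beta}\le\|w\|_\infty+\|w\|_1/\beta .
$$

Integrating gives

$$
P(u)\le\Psi(u)\le P(u)+\delta/2. \tag{9}
$$

We next differentiate $\Psi$. The numbers $\nu_a=(w_a/\Phi)^\beta$ sum to 1 and satisfy

$$
\Phi\nu_a\le w_a,\qquad w_aw_b\,\partial_a\partial_b\Phi=(\beta-1)\Phi\,\big(\nu_a\mathbb I\{a=b\}-\nu_a\nu_b\big).
$$

Integration by parts in either $x$ or $y$ therefore gives

$$
\int\sum_a\partial_a\Phi\,\Delta w_a=-\frac{\beta-1}2\int\Phi\sum_{a,b}\nu_a\nu_b\,\|\nabla\log w_a-\nabla\log w_b\|^2 ,
$$

with the Frobenius norm for gradients in $x$. All integrands are bounded by a polynomial times $\sum_aw_a$, locally uniformly in $u$. This justifies both the integration by parts and differentiation under the integral.

Let $R_a=(I+u\Theta_a)^{-1}$. Given $a_0=a$, the columns of $X_u$ have precision matrix $Q_a=(\Theta_a^{-1}+uI)^{-1}=(I-R_a)/u$. Thus $\nabla_x\log w_a=-Q_ax$ and $\nabla_y\log w_a=s(a-y)$. By (8),

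$$
\Psi'(u)=\frac{\beta-1}4\int\Phi\sum_{a,b}\nu_a\nu_b\Big[s'\|a-b\|^2-\|(Q_a-Q_b)x\|_F^2\Big]. \tag{10}
$$

The resolvent identity gives $Q_a-Q_b=\kappa R_b(A-B)R_a$. We use three facts about this product:

- $\|R_b\|\le(1+u\lambda)^{-1}$.
- Each row of $A-B$ has at most $2d$ nonzero entries, and $\|A-B\|_F^2=2\|a-b\|^2$.
- Given $a_0=a$, the columns of $R_aX_u$ are independent Gaussians with covariance $\Theta_a^{-1}R_a\preceq I/(\lambda(1+u\lambda))$.

Write $\zeta_a=\zeta(R_ax)$, computed relative to this last covariance. Applying the definition of $\zeta_a$ to each row of $A-B$, we obtain for all $b$

$$
\|(Q_a-Q_b)x\|_F^2\le\frac{2k\kappa^2(1+\zeta_a)}{\lambda(1+u\lambda)^3}\|a-b\|^2=s'\,\frac{1+\zeta_a}{1+\epsilon}\,\|a-b\|^2 .
$$

The bracket in (10) is therefore at least $-s'n^2(\zeta_a-\epsilon)_+$. Sum over $b$, then use $\Phi\nu_a\le w_a$ and Lemma 1:

$$
\Psi'(u)\ge-\beta n^2s'\sum_a\int w_a\,(\zeta_a-\epsilon)_+\ge-\beta n^2\epsilon\,e^{-k\epsilon^2/100}\,s'(u).
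$$

Since $\kappa\le\lambda$, we have $\int_0^\infty s'=\sigma^{-2}\le2k$. Hence $\Psi$ decreases over any interval by at most

$$
2\beta n^2k\epsilon\,e^{-k\epsilon^2/100}\le\frac{800n^2}{\epsilon\delta}e^{-k\epsilon^2/200}\le\frac\delta2 .
$$

By (9), it follows that $P(u_0)\le P(u_1)+\delta$ whenever $0<u_0<u_1$.

As $u_0\to0$, the conditional laws of $X_{u_0}$ converge in total variation to those of $X$. So $\liminf P(u_0)\ge\mathbb P[\hat A=A_0]$. As $u_1\to\infty$, the conditional laws of $(X_{u_1}/\sqrt{u_1},y_{u_1})$ converge in total variation to those of $(G,a_0+\sigma z)$. So $P(u_1)\to1-D_p(\sigma)$. This proves the bound.

The last assertion holds because $I+\kappa A\in\mathcal M(a)$ when $\Lambda\ge1+\kappa d$. ∎

Together, the two theorems locate the whole risk curve.

**Corollary 2.** *Consider any sequence of problems, with arbitrary priors and arbitrary sets $\mathcal U$, such that*

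$$
\kappa d\to0,\qquad k\kappa^2\to\infty,\qquad\frac{k\kappa}{d\log n}\to\infty,\qquad1+\kappa d\le\Lambda=O(1). \tag{11}
$$

*Suppose that $\mathrm{KL}(p\,\|\,q)=o(k\kappa^2)$. Fix $\gamma\in(0,1)$ and $\epsilon>0$ with $(1+2\epsilon)^3\le(1+\gamma)^2$. Use (3) with $\sigma=(1+\gamma)\Lambda/(\kappa\sqrt k)$, $\tau=1/2$ and any $M\ge1$. Then*

$$
D_p\Big(\frac{1-\gamma}{\kappa\sqrt k}\Big)-o(1)\ \le\ \mathcal R^*\ \le\ \mathcal R(\hat A)\ \le\ D_p\Big(\frac{(1+\gamma)\Lambda}{\kappa\sqrt k}\Big)+o(1). \tag{12}
$$

*Proof.* Eventually $(1-\kappa d)/\sqrt{1+\epsilon}\ge1-\gamma$. The lower bound then follows from Theorem 2, with $\delta$ fixed and arbitrarily small.

For the upper bound, choose $\delta$ by $\log(1/\delta)=\epsilon^2/(C\sigma^2)$. This quantity has order $k\kappa^2$, so $\delta\to0$. Also $d\log(1/\delta)/\kappa=O(k\kappa d)=o(k)$, so (5) eventually holds. The negative part of $\log(p(a_0)/q(a_0))$ has mean at most $\mathbb E[q(a_0)/p(a_0)]\le1$. Markov's inequality applied to the positive part gives

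$$
\mathbb P[q(a_0)<\delta p(a_0)]\le\frac{\mathrm{KL}(p\,\|\,q)+1}{\log(1/\delta)}\to0 .
$$

Now apply Theorem 1(ii). ∎

When the interactions are weak, meaning that $\Lambda\to1$, the noise levels on the two sides of (12) agree to first order. If denoising under the prior has its threshold at $\sigma_*$, then, within the regime (11), GGM estimation has its threshold at

$$
k=\frac{1+o(1)}{\kappa^2\sigma_*^2}.
$$

Theorem 2 grants the estimator the edge weights, whereas Theorem 1 does not. Not knowing their signs and sizes thus costs nothing to first order. The same is true of a learned prior with divergence $o(k\kappa^2)$.

### 3.3 Local entropy of the prior

The denoising threshold can be read off the prior, up to constants. For $p(a)>0$, define

$$
h_p(a)=\max_{r=1,2,\dots}\ \frac1r\log\frac{p(\{b:|a\triangle b|\le r\})}{p(a)} .
$$

**Proposition 1.** *For every prior $p$ and every $\sigma>0$, with $a_0\sim p$,*

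$$
\mathbb P\Big[h_p(a_0)>\frac2{\sigma^2}\Big]-3e^{-1/(4\sigma^2)}\le D_p(\sigma)\le\mathbb P\Big[h_p(a_0)>\frac1{32\sigma^2}\Big]+2e^{-1/(16\sigma^2)} .
$$

*Proof.* For the lower bound, take $q=p$ and $\delta=e^{-1/(4\sigma^2)}$. Let $a$ be denoisable, let $\mathcal Y=\{y:p_\sigma(a\mid y)\ge\delta^3\}$, and let $\mu_b$ be the law of $b+\sigma z$. Integrating the inequality that defines $\mathcal Y$ gives

$$
\sum_bp(b)\mu_b(\mathcal Y)\le\delta^{-3}p(a)\mu_a(\mathcal Y).
$$

By Cauchy–Schwarz, $\mu_a(\mathcal Y)^2\le\mu_b(\mathcal Y)e^{|a\triangle b|/\sigma^2}$. By (4), $\mu_a(\mathcal Y)\ge\delta$. The ball of radius $r$ around $a$ therefore has prior mass at most $\delta^{-4}e^{r/\sigma^2}p(a)$, so $h_p(a)\le2/\sigma^2$. Lemma 2 gives the bound.

For the upper bound, put $h=1/(32\sigma^2)$ and decode to the nearest point of $\mathcal S=\{a:p(a)>0,\ h_p(a)\le h\}$. The claim is trivial if $\mathcal S$ is empty. If $a,b\in\mathcal S$ and $|a\triangle b|=r$, then $p(b)\ge e^{-hr}p(a)$. All such $b$ together have mass at most $e^{hr}p(a)$, so there are at most $e^{2hr}$ of them. Each is preferred to the true graph $a$ with probability at most $\frac12e^{-r/(8\sigma^2)}$. The error probability for $a\in\mathcal S$ is thus at most

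$$
\min\Big\{1,\ \tfrac12\sum_{r\ge1}e^{-r/(16\sigma^2)}\Big\}\le2e^{-1/(16\sigma^2)} .\qquad∎
$$

Taking $\gamma=0.01$ in Corollary 2 now gives

$$
\mathbb P\big[h_p(a_0)>3k\kappa^2\big]-o(1)\le\mathcal R^*\le\mathcal R(\hat A)\le\mathbb P\Big[h_p(a_0)>\frac{k\kappa^2}{33\Lambda^2}\Big]+o(1). \tag{13}
$$

Within the regime (11), the sample complexity therefore has order $h_p(a_0)/\kappa^2$. The local entropy takes the place of the $\log n$ in worst-case bounds.

### 3.4 Final algorithm

By Tweedie's formula (Efron, 2011), the mean of $q_\sigma(\cdot\mid y)$ is $y+\sigma^2\nabla\log q_\sigma(y)$. The estimator with $M=\infty$ can thus be computed from one evaluation of the annealed score.

**Algorithm 1.** *Input:* $X$, $d$, $\kappa$, $\epsilon$, $\sigma$, and the annealed score of the working prior conditioned on the observed entries.

1. Compute $\hat\Theta$ from (1).
2. Compute $T$ and $y$ from (2).
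3. Return $\hat a=\mathbb I\{y+\sigma^2\nabla\log q_\sigma(y)\ge1/2\}$.

Step 1 solves $O(n^{d+1})$ linear systems of size $d+1$, because the optimal support in (1) contains $i$. For $d=n-1$, one simply has $T=S^{-1}$.

On the event in Theorem 1(i), the posterior mean is within less than $1/4$ of $a_0$ in each coordinate. The output is therefore unchanged if the score at $y$ has error at most $1/(4\sigma^2)$ in each coordinate. We do not claim that a small training loss implies this pointwise accuracy.

## 4 RESULTS FOR SPECIFIC PRIORS

We illustrate the general bounds in four settings.

**Few unknown entries.** Entrywise rounding shows that $D_p(\sigma)\le|\mathcal U|e^{-1/(8\sigma^2)}$ for every prior. As $|\mathcal U|\to\infty$, the first condition in (5) thus never asks for more than about $8\Lambda^2\kappa^{-2}\log|\mathcal U|$ observations.

**Cycles with unknown ordering.** Known denoising thresholds transfer directly. For a uniform Hamiltonian cycle, Bagaria et al. (2020) prove that $D_p(\sigma)\to0$ if $\sigma^{-2}-4\log n\to\infty$, and only if $\sigma^{-2}\ge(4-o(1))\log n$. For $\kappa\to0$ and $1+2\kappa\le\Lambda\to1$, Corollary 2 gives the threshold $k=(4+o(1))\kappa^{-2}\log n$.

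**Disjoint communities.** Let $p$ be uniform on the partitions of the nodes into cliques of size $m=d+1$, with $n\ge2m$ and no observed entries. Then

$$
\frac{\log(n/2)}{4d}\le h_p(a)\le\frac{8\log n}{d+1}.
$$

For the lower bound, swap a fixed node with any node outside its clique. This yields at least $n/2$ distinct graphs at distance $4d$.

For the upper bound, let $|a\triangle b|\le r$. A clique of $a$ whose largest piece in $b$ has $m-j$ nodes loses at least $mj/2$ edges. Call a piece a core if it has more than $m/2$ nodes. The clique has at most $2j$ nodes outside cores, so at most $4r/m$ nodes in total lie outside cores. Distinct cores lie in distinct cliques of $b$. Hence $b$ arises from $a$ by changing the clique labels of at most $4r/m$ nodes, which can be done in at most $n^{8r/m}$ ways.

Suppose that $d=o(\log n)$, $\kappa d^2\to0$ and $1+\kappa d\le\Lambda=O(1)$. By (13), the sample complexity has order $\log n/(d\kappa^2)$. This is a factor of order $d$ below the worst-case *lower* bound of Wang et al. (2010).

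**Graphs with known cliques.** The factor $\Lambda$ in (12) cannot be reduced in general. Fix an integer $m$ and $\Lambda\in(1,m)$, and draw $A'$ from any prior $p'$. Replace each node by a known $m$-clique and each edge by a complete bipartite graph. Call the resulting prior $p$, let $\mathcal U$ consist of the pairs between cliques, and assume (11).

Put $\Lambda_0=\Lambda-\kappa d$. Give $\Theta$ a unit diagonal, entries $(\Lambda_0-1)/(m-1)$ inside cliques, and entries $\kappa$ on the other edges. The clique sums divided by $\sqrt m$ have precision matrix $\Lambda_0I+m\kappa A'$. The orthogonal components are independent of these sums, and their precision is $(m-\Lambda_0)/(m-1)$ whatever $A'$ is. In particular, $\Theta\in\mathcal M(a)$ eventually.

Apply Theorem 2 to the rescaled sums, whose edge strength is $m\kappa/\Lambda_0$. Averaging the $m^2$ noisy copies of each entry of $A'$ shows that $D_p(\sigma)=D_{p'}(\sigma/m)$. Therefore, for every fixed $\gamma\in(0,1)$,

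$$
\mathcal R^*\ge D_p\Big(\frac{(1-\gamma)\Lambda}{\kappa\sqrt k}\Big)-o(1).
$$

## 5 CONCLUSIONS

We replaced an asymptotic consistency statement by finite-sample upper and lower bounds that hold for every structural prior. In the regime (11), the bounds match up to a factor $\Lambda^2$ in the sample size. They give the exact leading constant for weak interactions, and the factor $\Lambda^2$ is necessary for some priors. One posterior sample, or one score evaluation, attains the upper bound.

We do not claim optimality outside (11). In particular, the second condition in (5), which comes from the bias of $T$, may be improvable.

## References

Aishwarya, G. and Li, D. (2024). The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

Bagaria, V., Ding, J., Tse, D., Wu, Y., and Xu, J. (2020). Hidden Hamiltonian cycle recovery via linear programming. *Operations Research*, 68. arXiv:1804.05436.

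Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields*, 174.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106.

Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. In *Conference on Learning Theory*. arXiv:2606.14335.

Jalal, A., Karmalkar, S., Dimakis, A. G., and Price, E. (2021). Instance-optimal compressed sensing via posterior sampling. In *International Conference on Machine Learning*.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9.

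Lee, K. and Cao, X. (2020). Bayesian inference for high-dimensional decomposable graphs. arXiv:2004.08102.

Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *Journal of Multivariate Analysis*, 135.

Misra, S., Vuffray, M., and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. In *Conference on Learning Theory*. arXiv:1703.04886.

Mohammadi, R., Schoonhoven, M., Vogels, L., and Birbil, S. I. (2023). Scalable Bayesian structure learning for Gaussian graphical models using marginal pseudo-likelihood. arXiv:2307.00127.

Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N., and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.

Niu, Y., Pati, D., and Mallick, B. (2019). Bayesian graph selection consistency under model misspecification. arXiv:1901.04134.

Nourdin, I., Peccati, G., and Viens, F. (2014). Comparison inequalities on Wiener space. *Stochastic Processes and their Applications*, 124. arXiv:1306.2430.

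Sevilla, M., Marques, A. G., and Segarra, S. (2024). Estimation of partially known Gaussian graphical models with score-based structural priors. In *International Conference on Artificial Intelligence and Statistics*. arXiv:2401.14340.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41.

Wang, W., Wainwright, M. J., and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. In *IEEE International Symposium on Information Theory*.

Zou, W. and Reeves, G. (2026). Gaussian comparison theorems for high-dimensional posterior inference. arXiv:2609.15791.

# Supplementary Material

## A PROOFS OF LEMMAS

### A.1 Proof of Lemma 1

Let $m=\min(6d,n)$. For a set $J$ of $m$ rows, $G_J=K_{JJ}^{-1/2}N_J$ is an $m\times k$ standard Gaussian matrix, and

$$
\zeta(N)=\max_J\|G_JG_J^\top/k-I\|.
$$

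With probability at least $1-2e^{-x^2/2}$, all singular values of $G_J$ lie within $\sqrt m+x$ of $\sqrt k$ (Davidson and Szarek, 2001, Theorem II.13).

For $r\ge\rho$, put $\eta=\sqrt{\rho r}/3$ and $x=\eta\sqrt k/2$. The assumption on $k$ gives $\sqrt m\le x$, and $2\eta+\eta^2\le r$. A union bound over $J$ yields

$$
\mathbb P[\zeta(N)>r]\le2n^{6d}e^{-k\rho r/72}\le e^{-k\rho r/100}.
$$

Taking $r=\rho$ proves the first claim. Integrating over $r\ge\rho$ and using $100/(k\rho)\le\rho$ proves the second. ∎

### A.2 Proof of Lemma 2

Let $\tilde a=a_0+\sigma z$. The posterior mode under $p$ is correct with probability $1-D_p(\sigma)$. Conditioning on $\tilde a$ shows that the event that it is correct and has posterior mass below $\delta$ has probability at most $\delta$. Thus

$$
\mathbb P[p_\sigma(a_0\mid\tilde a)\ge\delta]\ge1-D_p(\sigma)-\delta .
$$

Since $\tilde a$ has density $p_\sigma$, we also have $\mathbb P[p_\sigma(\tilde a)<\delta q_\sigma(\tilde a)]\le\delta$. Bayes' rule gives

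$$
q_\sigma(a_0\mid\tilde a)=p_\sigma(a_0\mid\tilde a)\,\frac{q(a_0)}{p(a_0)}\,\frac{p_\sigma(\tilde a)}{q_\sigma(\tilde a)} .
$$

Consequently,

$$
\mathbb P[q_\sigma(a_0\mid\tilde a)\ge\delta^3]\ge1-D_p(\sigma)-\mathbb P[q(a_0)<\delta p(a_0)]-2\delta .
$$

By (4), the graphs that are not denoisable contribute at most $\delta$ to the left side. ∎

### A.3 Proof of Lemma 3

Put $\rho=\epsilon\sqrt\kappa/20\le1/40$. By (5) and Lemma 1, $\zeta(X)\le\rho$ with probability at least $1-\delta$. We work on this event.

Let $\Sigma=\Theta^{-1}$ and $E=\hat\Theta-\Theta$, and let $\theta_i$ and $E_i$ be the columns of $\Theta$ and $E$. Then $\|\theta_i\|_\Sigma^2=\Theta_{ii}=1$. The supports of $E_i$ and $\theta_j$ together contain at most $3(d+1)\le6d$ indices. Likewise, $|W_{ij}|=|\theta_i^\top(S-\Sigma)\theta_j|\le\rho$.

The vector $\theta_i$ is feasible in (1), and $\Sigma\theta_i$ is the $i$-th coordinate vector. Comparing the objective at $\hat\theta_i$ and $\theta_i$ gives

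$$
(1-\rho)\|E_i\|_\Sigma^2\le E_i^\top SE_i\le-2E_i^\top(S-\Sigma)\theta_i\le2\rho\|E_i\|_\Sigma .
$$

Hence $\|E_i\|_\Sigma\le3\rho$ and $E_i^\top SE_i\le6\rho^2$. By Cauchy–Schwarz, $|E_i^\top SE_j|\le6\rho^2$.

Expanding (2),

$$
T=\Theta-W-E^\top(S-\Sigma)\Theta-\Theta(S-\Sigma)E-E^\top SE .
$$

It follows that $|T_{ij}-\Theta_{ij}+W_{ij}|\le12\rho^2$ for all $i,j$. In particular, $|T_{ii}-1|\le2\rho$.

Write $r_{ij}=|T_{ij}|/\sqrt{T_{ii}T_{jj}}$. If $a_{ij}=0$, then

$$
r_{ij}\le(1+3\rho)(|W_{ij}|+12\rho^2)\le|W_{ij}|+18\rho^2 .
$$

If $a_{ij}=1$, then

$$
r_{ij}\ge(1-2\rho)|T_{ij}|\ge\kappa-|W_{ij}|-12\rho^2-2\rho\kappa .
$$

In both cases,

$$
(1-2a_{ij})(y_{ij}-a_{ij})\le\sigma|\omega_{ij}|-\epsilon+(1+2\epsilon)\Big(\frac{18\rho^2}\kappa+2\rho\Big)\le\sigma|\omega_{ij}|-\frac\epsilon2 .
$$

Since $\epsilon/2=4t\sigma$, the claim follows. ∎

### A.4 Proof of Lemma 4

We use the interpolation proof of the Sudakov–Fernique inequality (Chatterjee, 2005), in the form developed for Gaussian functionals by Nourdin et al. (2014). Zou and Reeves (2026) give related comparisons for posteriors. The point here is that the comparison is needed only along differences of bounded-degree graphs, which is what permits $k\ll n$.

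**Removing the absolute values.** Let $\mathcal V_b$ be the set of vectors in $\{0,\pm1\}^{\mathcal U}$ whose support is exactly $a\triangle b$. Define

$$
f(w)=\log\sum_b\sum_{v\in\mathcal V_b}c_b\exp\Big(\frac{\langle v,w\rangle-2t|a\triangle b|}\sigma\Big).
$$

Since $e^{|x|}\le e^x+e^{-x}\le2e^{|x|}$, $\sigma\log2\le1$ and $t\ge3$, we have

$$
g(|w|-2t)\le f(w)\le g(|w|-2t+\sigma\log2)\le g(|w|-t-2). \tag{14}
$$

The first two derivatives of $f$ are bounded. If $\pi_v$ denotes the normalized summand of index $v$, then

$$
\nabla^2f(w)=\frac1{2\sigma^2}\sum_{v,v'}\pi_v\pi_{v'}(v-v')(v-v')^\top. \tag{15}
$$

Each difference $u=v-v'$ in (15) is supported on the union of three graphs of degree at most $d$. It also satisfies $\|u\|^2\le4|\mathcal U|\le2n^2$.

**Integration by parts for the Wishart noise.** Write $\Theta X=\Theta^{1/2}G$ with $G$ standard Gaussian, and put $\zeta=\zeta(\Theta X)$. Each coordinate $\omega_\alpha$, $\alpha\in\mathcal U$, is a centered quadratic form in $G$. Hence

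$$
\omega_\alpha=\tfrac12\big(\langle G,\nabla_G\omega_\alpha\rangle-\Delta_G\omega_\alpha\big).
$$

For smooth $\varphi$ with bounded gradient, Gaussian integration by parts gives

$$
\mathbb E[\omega_\alpha\varphi(\omega)]=\mathbb E\sum_{\alpha'}\Gamma_{\alpha\alpha'}\partial_{\alpha'}\varphi(\omega),\qquad\Gamma_{\alpha\alpha'}=\tfrac12\langle\nabla_G\omega_\alpha,\nabla_G\omega_{\alpha'}\rangle. \tag{16}
$$

Let $u$ be a difference from (15). Extend it by zeros to a symmetric matrix $U$, so that $\|U\|_F^2=2\|u\|^2$. Then

$$
\nabla_G\langle u,\omega\rangle=\frac{1+2\epsilon}{\kappa\sigma k}\,\Theta^{1/2}U\Theta^{1/2}G .
$$

The rows of $U$ have at most $3d$ nonzero entries, so $\|U\Theta^{1/2}G\|_F^2\le k(1+\zeta)\Lambda\|U\|_F^2$. The first condition in (5) now gives

$$
u^\top\Gamma u\le\frac{(1+2\epsilon)^2\Lambda^2(1+\zeta)}{\kappa^2\sigma^2k}\|u\|^2\le\frac{1+\zeta}{1+2\epsilon}\|u\|^2\le\big(1+(\zeta-\epsilon)_+\big)\|u\|^2. \tag{17}
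$$

**Interpolation.** Take $z$ independent of $G$, and let $w_s=\sqrt s\,\omega+\sqrt{1-s}\,z$ for $0<s<1$. Apply (16) to $\omega$ and ordinary Gaussian integration by parts to $z$. Together with (15) and (17), this yields

$$
\frac{d}{ds}\mathbb Ef(w_s)=\frac12\,\mathbb E\operatorname{tr}\big[\nabla^2f(w_s)(\Gamma-I)\big]\le\frac{n^2}{2\sigma^2}\,\mathbb E(\zeta-\epsilon)_+ .
$$

By Lemma 1 and (5), the right side is at most $4n^2e^{-k\epsilon^2/100}\,t/\sigma\le\delta t/\sigma$. Integrating over $s$ and using (14) at both ends, we get

$$
\mathbb E\,g(|\omega|-2t)\le\mathbb E\,g(|z|-t-2)+\delta t/\sigma. \tag{18}
$$

**Unfolding the Gaussian.** Let $Z$ be a scalar standard Gaussian. Its tail function is log-concave, so for $x\ge0$,

$$
\frac{\mathbb P[Z>x+1]}{\mathbb P[Z>x]}\le\frac{\mathbb P[Z>1]}{\mathbb P[Z>0]}<\frac12 .
$$

Thus $|Z|-1$ is stochastically dominated by $Z_+$. Also $\mathbb E[Z\mid Z_+]\ge Z_+-1$, because $\mathbb E[Z\mid Z\le0]=-\sqrt{2/\pi}$.

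The coordinates of $z$ are independent, and $g$ is nondecreasing and convex. Therefore

$$
\mathbb E\,g(|z|-t-2)\le\mathbb E\,g(z_+-t-1)\le\mathbb E\,g\big(\mathbb E[z\mid z_+]-t\big)\le\mathbb E\,g(z-t),
$$

where the last step is Jensen's inequality. Combining this with (18) proves the lemma. ∎

### A.5 Proof of Lemma 5

By (4), (6) and the symmetry of $z$, the closed set $\mathcal K=\{w:g(w)\le\ell\}$ has standard Gaussian measure at least $\delta\ge e^{-\ell}$. Let $\xi$ be the distance from $z$ to $\mathcal K$.

Since $\xi$ is 1-Lipschitz, Gaussian concentration bounds each one-sided deviation of size $x$ from its mean by $e^{-x^2/2}$. From $\mathbb P[\xi=0]\ge e^{-\ell}$ we obtain $\mathbb E\xi\le\sqrt{2\ell}\le t/4$. Hence $\mathbb P[\xi>x]\le e^{-x^2/8}$ for $x\ge t/2$. Integrating this tail and using $t^2\ge36\ell$ gives

$$
\mathbb E\big[\xi^2\,\mathbb I\{\xi>t/2\}\big]\le(t^2/4+8)e^{-t^2/32}\le t^2\delta. \tag{19}
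$$

Compare $z$ with its nearest point in $\mathcal K$. By Cauchy–Schwarz, the sums of these two vectors over any $r$ coordinates differ by at most $\xi\sqrt r$. Thus

$$
e^{g(z-t)}-1\le(e^\ell-1)\exp\Big(\frac1\sigma\max_{r\ge1}\big(\xi\sqrt r-tr\big)\Big).
$$

If $\xi\le t/2$, the maximum is at most $-t/2$. Since $1/\sigma\ge t$,

$$
g(z-t)\le e^{\ell-t^2/2}\le e^{-17\ell}\le\frac{\delta t}{2\sigma}.
$$

If $\xi>t/2$, the maximum is at most $\xi^2/(4t)$, and $\ell\le t^2/16\le\xi^2/(4t\sigma)$. Hence

$$
g(z-t)\le\ell+\frac{\xi^2}{4t\sigma}\le\frac{\xi^2}{2t\sigma}.
$$

By (19), this second case contributes at most $\delta t/(2\sigma)$ to the expectation. Adding the two contributions proves the lemma. ∎
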